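# Depth Versus Coverage for Regression Quantiles

Claude

*Autonomous unpublished manuscript*

Rousseeuw and Hubert (1999) proposed depth quantiles as a robust counterpart of the Koenker-Bassett regression quantiles. We show that they systematically miss their nominal level. In simple regression with distinct design points and i.i.d. continuous errors, the number of observations below the $\tau$-th depth quantile exceeds $\tau n$ by an amount of order $\sqrt n$. This holds with probability close to one, uniformly over all small $\tau$. We then take $p$ coefficients, gaussian regressors, i.i.d. errors with a positive density at the quantile, and a fixed $\tau<1/2$. As $p\to\infty$ and $n/p\to\infty$, the excess equals $(b(\tau)+o_P(1))\sqrt{np}$. The constant $b(\tau)>0$ is given by a variational formula and tends to infinity as $\tau\to0$. Finally we ask how much depth is compatible with the correct level. Every data set has a fit of level $\tau\le1/2$ with regression depth at least $\tau n/p$. The constant is optimal when $p=2$ or $\tau<1/p$, and is within a factor of two of optimal otherwise.

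KEY WORDS: Centerpoint; Coverage bias; Depth quantiles; High dimension; Regression depth; Spherical spin glass.

## 1. INTRODUCTION

This paper is about a conflict between two properties of a regression quantile: being deep, and having the right fraction of the data below it. Let $Z_n=\{(x_i,y_i);\ i=1,\dots,n\}\subset\mathbb R^p$ with $p\ge2$. A fit $\theta=(\beta,\alpha)$ has residuals $r_i=y_i-\beta\cdot x_i-\alpha$. We write $N^-(\theta)$ and $N^0(\theta)$ for the numbers of negative and zero residuals.

**Definition 1.** For $0<\tau<1$, the **$\tau$-depth** of $\theta$ is
$$D_\tau(\theta)=\min_B\big[(1-\tau)\,\#\{i\in B;\ r_i\le0\}+\tau\,\#\{i\notin B;\ r_i\ge0\}\big],$$
where $B$ ranges over the index sets cut off by halfspaces in $x$-space, including the empty and the full set. Any maximizer of $D_\tau$ is a **$\tau$-th depth quantile**.

This is half of the criterion (4.2) of Rousseeuw and Hubert (1999), henceforth RH. Their regression depth is $rdepth=2D_{1/2}$. Reflecting $y$ exchanges $\tau$ and $1-\tau$, so we take $\tau\le1/2$ throughout.

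**Definition 2.** A fit has **level** $\tau$ if $N^-(\theta)\le\tau n\le N^-(\theta)+N^0(\theta)$.

The regression quantiles of Koenker and Bassett (1978) always have level $\tau$, but are vulnerable to leverage points. RH offered depth quantiles as a remedy. They noted, following He and Portnoy (1998), that both methods are $\sqrt n$-consistent. The limit theory of the deepest fit was developed by Bai and He (1999), and Gao (2020) obtained its rate $\sqrt{p/n}$ in growing dimension. Depth quantiles were extended to censored data by Debruyne et al. (2008). We know of no earlier lower bound on their bias.

Section 2 treats simple regression. For small $\tau$ the depth quantile leaves an excess of order $\sqrt n$ observations below it, whatever the distinct design points and the continuous error law.

Section 3 finds the exact first-order bias for gaussian regressors in high dimension. The coverage error is asymptotic to $b(\tau)\sqrt{p/n}$. By comparison, Bai, Mei, Wang and Xiong (2021) found an error of about $(1/2-\tau)p/n$ for Koenker-Bassett quantiles, with gaussian regressors and a small fixed ratio $p/n$. See also Gibbs, Cherian and Candès (2025).

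Section 4 considers arbitrary data. RH conjectured that some fit always has regression depth at least $n/(p+1)$. This was proved by Amenta et al. (2000) and Mizera (2002), and strengthened to a partition theorem by Schnider and Soberón (2023). These theorems do not allow the level to be prescribed. We prove a version that does, and give examples showing how far it can be improved. Sections 5 and 6 discuss the results and list open cases. All proofs are in the Appendix.

## 2. SIMPLE REGRESSION

### 2.1 The deficit of a fit

Let $N^-(B)$ and $N^0(B)$ count the negative and zero residuals with index in $B$. Rearranging Definition 1 shows that, in any dimension, the **deficit** $\Delta(\theta)=\tau(1-\tau)n-D_\tau(\theta)$ satisfies
$$\Delta(\theta)=\tau\big(N^-(\theta)-\tau n\big)+\max_B\big[\tau|B|-N^-(B)-(1-\tau)N^0(B)\big].\tag{2.1}$$
A depth quantile minimizes $\Delta$. The first term penalizes raising the fit, while the second penalizes any halfspace with too few negative residuals.

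A heuristic calculation suggests what to expect. Raising the true quantile line past $\delta n$ observations costs $\tau\delta n$ in the first term. The second term becomes the maximum of a random walk with drift $-\delta$, which is of order $\tau/\delta$. The two balance at $\delta=n^{-1/2}$, regardless of $\tau$.

### 2.2 A distribution-free lower bound

**Theorem 1.** For every $\varepsilon>0$ there are positive constants $\eta,K,\tau_0,n_0$ with the following property. Let $n\ge n_0$ and $0<\tau\le\tau_0$. Let $y_i=\beta_0x_i+\alpha_0+e_i$, where the $x_i$ are any distinct real numbers and the $e_i$ are i.i.d. with any continuous distribution. Then with probability at least $1-\varepsilon$, every $\tau$-th depth quantile $\hat\theta$ satisfies
$$\eta\sqrt n\ \le\ N^-(\hat\theta)-\tau n\ \le\ K\sqrt n.\tag{2.2}$$

At the true quantile line, $N^--\tau n$ has mean zero and standard deviation below $\sqrt{\tau n}$. For small $\tau$ the excess (2.2) is therefore much larger than the sampling noise.

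**Remark 1.** The value of $\tau$ may depend on $n$. If we ask for the line with ten observations below it, by taking $\tau=10/n$, we receive one with order $\sqrt n$ observations below it. Decreasing $\tau$ further does not help.

## 3. MULTIPLE REGRESSION

### 3.1 The bias constant

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $0<s<1$ put $t=\Phi^{-1}(1-s)$ and
$$k_s(q)=\frac{e^{-t^2/(1+q)}}{2\pi\sqrt{1-q^2}}\left(\frac q{1-q^2}+\frac{t^2}{(1+q)^2}\right),\qquad0\le q<1.$$
Define
$$Q(s)=\inf_\psi\ \frac12\int_0^1\Big(k_s(q)\psi(q)+\frac1{\psi(q)}\Big)\,dq,\tag{3.1}$$
where $\psi$ ranges over the positive, concave, nonincreasing functions on $[0,1)$. This is the Crisanti-Sommers formula for the ground state energy of a spherical spin glass. A related variational problem occurs in the physics of the perceptron (Györgyi and Reimann 1997).

**Theorem 2.** (a) The function $Q$ is finite, concave and symmetric about $1/2$. It is continuously differentiable on $(0,1/2)$.

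(b) For $0<\tau<1/2$ put $b(\tau)=\sqrt{\tau(1-\tau)}\,Q'(\tau)$. Then, with $t=\Phi^{-1}(1-\tau)$,
$$b(\tau)\ \ge\ \tau\sqrt{\frac{\pi(1-\tau)}8}\left(\frac t{\phi(t)}-\frac{2t^2}{1-2\tau}\right)\ >\ 0.\tag{3.2}$$

(c) We have $b(\tau)\to\infty$ as $\tau\to0$.

For $\tau=0.1$, $0.05$ and $0.01$ the bound (3.2) exceeds $0.19$, $0.30$ and $0.47$.

### 3.2 The exact bias

Consider the model
$$y_i=\beta_0\cdot x_i+\alpha_0+e_i,\qquad p\to\infty,\quad n/p\to\infty.\tag{3.3}$$
The $x_i$ are i.i.d. nonsingular gaussian vectors in $\mathbb R^{p-1}$ with mean $\mu$. The $e_i$ are i.i.d. and independent of the $x_i$. Their distribution function $F$ is fixed and continuous, with $F(0)=\tau$ and $F'(0)=f>0$. Thus $(\beta_0,\alpha_0)$ is the conditional $\tau$-quantile, and the errors may be skewed. The **coverage** $C(\theta)$ is the probability that a new observation falls below $\theta$.

**Theorem 3.** Fix $0<\tau<1/2$ and assume (3.3). Then
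$$\max_\theta D_\tau(\theta)=\tau(1-\tau)n-\big(\sqrt{\tau(1-\tau)}\,Q(\tau)+o_P(1)\big)\sqrt{np}.\tag{3.4}$$
Let $\hat\theta=(\hat\beta,\hat\alpha)$ be a $\tau$-th depth quantile, or any fit whose $\tau$-depth is within $o_P(\sqrt{np})$ of the maximum. Then each of
$$\frac{N^-(\hat\theta)}n-\tau,\qquad C(\hat\theta)-\tau,\qquad f\,\big[(\hat\beta-\beta_0)\cdot\mu+\hat\alpha-\alpha_0\big]$$
equals $(b(\tau)+o_P(1))\sqrt{p/n}$.

The third quantity is, up to the factor $f$, the error of the fitted quantile at the center of the design. So this single fitted value is not $\sqrt n$-consistent when the dimension grows, however slowly. By Theorem 2(c), the constant in the coverage error becomes arbitrarily large for small $\tau$.

## 4. DEEP FITS OF A GIVEN LEVEL

### 4.1 The maximal depth

The bias suggests imposing the level as a constraint. We then need to know whether a deep fit remains available. Since $\tau\le1/2$, Definition 1 gives
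$$D_\tau(\theta)\le(1-\tau)\,rdepth(\theta).\tag{4.1}$$

**Theorem 4.** For any $Z_n\subset\mathbb R^p$ and $0<\tau\le1/2$ there are a fit $\theta$ of level $\tau$ and a point $c$ in $x$-space with the following property. Every closed halfspace containing $c$ contains at least $\tau n/p$ of the $x_i$ with $r_i\le0$, and at least $(1-\tau)n/p$ of the $x_i$ with $r_i\ge0$. Consequently
$$D_\tau(\theta)\ge\frac{\tau(1-\tau)n}p\qquad\text{and}\qquad rdepth(\theta)\ge\frac{\tau n}p.\tag{4.2}$$

For $p=2$ and $\tau=1/2$ this is essentially the line of Brown and Mood (1951). Making two centerpoints coincide is also the idea of the center transversal theorem (Živaljević and Vrećica 1990). Like Amenta et al. (2000), we use a fixed point argument.

**Theorem 5.** Let $0<\tau\le1/2$.

(a) If $\tau n<\lfloor n/p\rfloor$, there is a data set $Z_n\subset\mathbb R^p$ in general position at which every fit of level $\tau$ has
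$$rdepth(\theta)\le\frac{\tau n}p+p.$$

(b) For every $n$ there is a data set $Z_n\subset\mathbb R^p$ in general position at which every fit of level $\tau$ has
$$rdepth(\theta)\le\frac{\tau n}{\lceil(p+1)/2\rceil}+p.$$

By (4.1), both constants in (4.2) are therefore optimal as $n\to\infty$ if $\tau<1/p$ or $p=2$. In the other cases they are within a factor of two of optimal. Part (b) uses the moment curve, which is the extremal example of RH. Part (a) needs a different configuration, consisting of $p$ rays that descend from a common apex.

### 4.2 Calibrated depth quantiles

**Definition 3.** A **calibrated depth quantile** is a maximizer of $D_\tau$ among the fits of level $\tau$.

**Remark 2.** By (4.1) and (4.2), a calibrated depth quantile has regression depth at least $\tau n/p$ at every data set. The breakdown argument of RH then applies. If at most $\tau n/p-p$ observations are replaced, the new fit has depth at least $p$ relative to the original data. Such fits form a bounded set when the original $x_i$ are in general position.

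**Theorem 6.** Under the assumptions of Theorem 3, any calibrated depth quantile $\tilde\theta$ satisfies $C(\tilde\theta)=\tau+o_P(\sqrt{p/n})$ and
$$\max_\theta D_\tau(\theta)-D_\tau(\tilde\theta)=\Big(\sqrt{\tau(1-\tau)}\,\big[Q(\tfrac12)-Q(\tau)\big]+o_P(1)\Big)\sqrt{np}.$$

## 5. DISCUSSION

The bias in Theorems 1 and 3 occurs with clean data from a correctly specified homoskedastic model. It is caused by the minimum over halfspaces in Definition 1. By chance some halfspace has too few negative residuals, and when $\tau<1/2$ it pays to raise the whole fit to compensate. In the setting of Theorem 3, every fit that attains the maximal depth up to $o_P(\sqrt{np})$ has the same bias.

Calibration removes the first-order coverage error in that setting. Theorem 6 gives its exact cost in depth at the model, and Theorem 4 bounds the remaining depth at any data set.

## 6. FURTHER DEVELOPMENTS

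Our bias theorems cover $p=2$ and, for gaussian regressors, $p\to\infty$. Fixed $p\ge3$ and heteroskedastic errors remain to be treated. We have also not determined the best constant in Theorem 4 when $p\ge3$ and $\tau\ge1/p$. For instance, the regression depth that can be guaranteed for a halving fit in $\mathbb R^3$ lies between $n/6$ and $n/4+3$.

## APPENDIX

### Proof of Theorem 1

We choose $K>2$ first, then $\eta<1$, and finally $\tau_0$ small and $n_0$ large in terms of $K$ and $\eta$. Subtract the true line and order the data so that $x_1<\dots<x_n$. The sets $B$ are then the initial and final segments. Let $F$ be the error distribution function, so that the $U_i=F(e_i)$ are i.i.d. uniform. Almost surely $N^0\le2$ for all lines.

*Step 1: a line with small deficit.* Put $s=\tau+n^{-1/2}$ and take a horizontal line at a height where $F=s$. By Chebyshev's inequality it has $N^-\le\tau n+2\sqrt n$, except with probability at most $s$.

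Let $\lambda=1/(\tau\sqrt n)$, so that $1+\lambda=s/\tau$. Since $1-e^{-\lambda}\ge\lambda/(1+\lambda)$,
$$\mathbb E\exp\big(\lambda(\tau-1\{U_i<s\})\big)\le\exp\Big(\lambda\tau-\frac{s\lambda}{1+\lambda}\Big)=1.$$
Apply the maximal inequality for nonnegative supermartingales from both ends. The maximum in (2.1) is then at most $(K-2)\tau\sqrt n$, except with probability at most $2e^{2-K}$. Outside these events every depth quantile has $\Delta\le K\tau\sqrt n$.

*Step 2: consequences of a small deficit.* Suppose that $\Delta(\theta)\le K\tau\sqrt n$. Taking $B=\emptyset$ in (2.1) gives the upper bound in (2.2). Taking the full set gives $\Delta\ge(1-\tau)(\tau n-N^--2)$, so that
$$\tau n-N^-\le2+2K\tau\sqrt n\le\sqrt n.$$
With $\Gamma=(K+1)\tau\sqrt n$, identity (2.1) now yields
$$N^-(B)+N^0(B)\ge\tau|B|-\Gamma\quad\text{for all }B.\tag{A.1}$$

Suppose in addition that $N^-(\theta)\le\tau n+\eta\sqrt n$ and that $\theta$ has nonnegative slope. Negative slopes are handled symmetrically. Put $m=\lfloor n/2\rfloor$ and $v=F(\beta x_m+\alpha)$. For $i>m$, the inequality $U_i<v$ implies $r_i<0$. Hence (A.1) with $B=\{1,\dots,m\}$ gives
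$$\#\{i>m;\ U_i<v\}\le\tau(n-m)+\eta\sqrt n+\Gamma+2\le\tau(n-m)+2\eta\sqrt n.$$
Let $s'=\tau+6\eta/\sqrt n$. The count $\#\{i>m;\ U_i<s'\}$ has mean at least $\tau(n-m)+3\eta\sqrt n$ and variance at most $s'n$. So $v<s'$, outside an event of probability at most $s'/\eta^2$ that does not depend on $\theta$.

For $i\le m$, the inequality $r_i\le0$ implies $U_i\le v<s'$. By (A.1),
$$S_j:=\sum_{i\le j}(\tau-1\{U_i<s'\})\le\Gamma\quad\text{for all }j\le m.\tag{A.2}$$

*Step 3: the event (A.2) is unlikely.* First let $\tau^2n<\eta$. Take $j=\lfloor(K+1)\sqrt n\rfloor+1\le m$. Then (A.2) requires $U_i<s'$ for some $i\le j$, which has probability at most $js'\le7(K+2)\sqrt\eta$.

Now let $\tau^2n\ge\eta$. Take $j=\lceil\tau n/\eta\rceil$, so that $j\tau\ge1$ and $j\le2\tau n/\eta\le m$. Let $T$ be the first time that $S$ exceeds $\Gamma$. The variable $Y=\Gamma+\tau-S_{T\wedge j}$ is nonnegative, and Wald's identity gives
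$$\mathbb EY\le\Gamma+\tau+6\eta j/\sqrt n\le(K+14)\tau\sqrt n.$$
Also $Y\ge1\{T>j\}(-S_j)^+$. Both factors are nondecreasing in the independent indicators $1\{U_i<s'\}$. Harris's inequality therefore gives $\mathbb EY\ge P(T>j)\,\mathbb E(-S_j)^+$.

The variable $-S_j$ dominates a centered Binomial$(j,\tau)$ variable $R$. Its variance is $w\ge j\tau/2\ge1/2$, and $\mathbb ER^4\le3w^2+w\le5w^2$. By Hölder's inequality,
$$\mathbb ER^+=\tfrac12\mathbb E|R|\ge\tfrac12\sqrt{w/5}\ge\frac{\tau\sqrt n}{7\sqrt\eta}.$$
In both cases (A.2) has probability at most $7(K+14)\sqrt\eta$.

The total failure probability is at most
$$s+2e^{2-K}+2s'/\eta^2+14(K+14)\sqrt\eta.$$
Choosing the constants in the stated order makes this less than $\varepsilon$. ∎

### Proof of Theorem 2

Put $I(s)=\phi(t)$ and $g_s(z)=1\{z>t\}-s-I(s)z$. The expansion of $g_s$ in orthonormal Hermite polynomials starts in degree two, with coefficients $c_j$. For standard normal $Z_1,Z_2$ with correlation $q$, let
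$$\xi_s(q)=\mathbb E\,g_s(Z_1)g_s(Z_2)=\sum_{j\ge2}c_j^2q^j=P(Z_1>t,Z_2>t)-s^2-I(s)^2q.$$
The $q$-derivative of this probability is the bivariate normal density at $(t,t)$. Hence $\xi_s''=k_s$.

(a) Write $A_\psi(s)=\int k_s\psi$ and $J_\psi=\int1/\psi$. Symmetry is clear, and $\psi=(1-q)^{3/4}$ shows that $Q$ is finite.

*Concavity.* Since $\int k_s=\infty$, we may restrict to $\psi(1-)=0$. Then
$$\psi(q)=\int(1-\max(q,r))\,\rho(dr),\qquad\text{where }\rho([0,q])=-\psi'(q+).$$
Using $\xi_s'(0)=0$, we obtain
$$A_\psi(s)=\int H_r(s)\,\rho(dr),\qquad H_r(s)=\xi_s(1)-\xi_s(r).$$
Let $\kappa=\sqrt{(1-r)/(1+r)}$, so that $1-r\le\kappa\le1$. Differentiation in $s$, with $dt/ds=-1/\phi(t)$, gives
$$H_r'(s)=2\Phi(\kappa t)-1-2(1-r)t\phi(t),\tag{A.3}$$
$$H_r''(s)=-2\kappa e^{(1-\kappa^2)t^2/2}+2(1-r)(1-t^2)\le0.$$
Thus $Q$ is an infimum of concave functions. Rescaling $\psi$ shows that $Q^2=\inf_\psi A_\psi J_\psi$, so $Q^2$ is concave as well.

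*Differentiability.* We have $\psi(q)\ge\psi(0)(1-q)$, so any minimizing sequence is uniformly bounded. Helly's selection theorem and Fatou's lemma give a minimizer $\psi_s$. It is unique by strict convexity, and every minimizing sequence converges to it pointwise. By Fatou's lemma the integrals $A_\psi$ and $J_\psi$ converge separately along such a sequence. By Scheffé's lemma, $k_s\psi\to k_s\psi_s$ in $L^1$.

For $t>0$ we have $|\partial_t\log k_s(q)|\le2t+2/t$ for all $q$. So if $s_j\to s\in(0,1/2)$, the $\psi_{s_j}$ form a minimizing sequence at $s$. It follows that
$$\gamma(s)=\tfrac12\int(\partial_sk_s)\,\psi_s$$
is continuous on $(0,1/2)$. The concave function $\frac12(A_{\psi_s}(\cdot)+J_{\psi_s})$ lies above $Q$ and touches it at $s$, so $\gamma(s)$ is a supergradient of $Q$ at $s$. A concave function with a continuous selection of supergradients is continuously differentiable. Hence $Q'=\gamma$.

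(b) By rescaling, $A_{\psi_\tau}(\tau)=J_{\psi_\tau}=Q(\tau)$. Therefore
$$Q'(\tau)\ge\tfrac12Q(\tau)\inf_r\frac{H_r'(\tau)}{H_r(\tau)}.$$
Put $w=2\Phi(\kappa t)-1$. The function $2\Phi-1$ is concave on $[0,\infty)$ and vanishes at $0$. This gives $w\ge\kappa(1-2\tau)\ge(1-r)(1-2\tau)$. Together with (A.3) and $H_r(0+)=0$, it also gives
$$H_r(\tau)\le\int_t^\infty(2\Phi(\kappa z)-1)\phi(z)\,dz\le\frac wt\int_t^\infty z\phi(z)\,dz=\frac{w\,\phi(t)}t.$$
By (A.3) we have $H_r'(\tau)\ge w\,[1-2t\phi(t)/(1-2\tau)]$. This is positive because $1-2\tau=2\int_0^t\phi>2t\phi(t)$. We conclude that
$$Q'(\tau)\ge\frac{Q(\tau)}2\left(\frac t{\phi(t)}-\frac{2t^2}{1-2\tau}\right).\tag{A.4}$$
Finally,
$$Q(\tfrac12)\ge\int_0^1\sqrt{k_{1/2}}=\frac1{\sqrt{2\pi}}\int_0^1q^{1/2}(1-q^2)^{-3/4}\,dq=\frac{\sqrt\pi}2.$$
Concavity of $Q^2$ gives $Q(\tau)^2\ge2\tau Q(\frac12)^2\ge\pi\tau/2$, and (3.2) follows.

(c) The bracket in (A.4) is asymptotic to $1/\tau$, so it suffices to show that $Q(\tau)^2/\tau\to\infty$. Fix $0<\delta<1$ and put
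$$m=\int\min\{1,(1-r)/\delta\}\,\rho(dr).$$
As a function of $r$, $H_r$ is concave and nonincreasing with $H_1=0$. Hence $A_\psi(\tau)\ge m\,H_{1-\delta}(\tau)$. For $q\le1-\delta$ we have $\psi(q)\le m(1-q)$, so $J_\psi\ge m^{-1}\log(1/\delta)$. Thus
$$Q(\tau)^2\ge H_{1-\delta}(\tau)\log(1/\delta).$$
By (A.3), $H_{1-\delta}(\tau)/\tau\to1$ as $\tau\to0$. Since $\delta$ is arbitrary, the claim follows. ∎

### Proof of Theorem 3

Put $d=p-1$ and $\sigma^2=\tau(1-\tau)$. By equivariance we may assume that $x_i\sim N(0,I_d)$ and $(\beta_0,\alpha_0)=0$. We use two known results.

**Fact 1** (see Koltchinskii 2011, Theorem 3.12). Let $z_1,\dots,z_n$ be i.i.d. Consider a class of sets $A$ with VC dimension $O(d)$ and $P(A)\le\delta\le1$. Then
$$\mathbb E\sup_A\Big|\sum_i\big(1_A(z_i)-P(A)\big)\Big|=O\Big(\sqrt{nd\,\delta\log(e/\delta)}+d\log(e/\delta)\Big).$$
We apply this only to Boolean combinations of at most three halfspaces in $(x,e)$-space.

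**Fact 2.** Let $\xi\ne0$ be a polynomial with nonnegative coefficients and $\xi(0)=\xi'(0)=0$. Let $G$ be the centered gaussian process on the unit sphere of $\mathbb R^d$ with covariance $\xi(u\cdot v)/d$, and let $d\to\infty$.

(i) The maximum of $G$ converges in probability to (3.1) with $k_s$ replaced by $\xi''$ (Chen and Sen 2017, Theorem 1). They require $\psi(1-)>0$, which does not change the infimum for a polynomial.

(ii) Fix $k$ and $\delta>0$. With probability tending to one there are $k$ unit vectors, with pairwise inner products in $[-\delta,\delta]$, at each of which $G\ge\max G-\delta$ (Huang and Sellke 2023, Corollary 1.7 and the discussion of zero external field after it).

Put $\epsilon_i=(\tau-1\{e_i<0\})/\sigma$. For $0\le s\le1$ and unit vectors $u$, define
$$X(s,u)=\frac1{\sqrt{nd}}\sum_i\epsilon_i\,g_s(u\cdot x_i),$$
with $g_0=g_1=0$. Call a tuple of unit vectors $u_1,\dots,u_k$ *admissible* if $|u_i\cdot u_j|\le1/k$ for $i\ne j$.

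**Lemma.** (a) We have
$$\lim_{\delta\to0}\limsup\ \mathbb E\sup_{|s-s'|\le\delta,\ \|u-u'\|\le\delta}|X(s,u)-X(s',u')|=0.$$

(b) Fix $0<s<1$ and $k\ge1$. The supremum $M_k$ of $k^{-1}\sum_jX(s,u_j)$ over admissible tuples converges in probability to $Q(s)$.

*Proof.* (a) Let $B(s,u)=\{x;\ u\cdot x>t\}$. The symmetric difference of $B(s,u)$ and $B(s',u')$ has probability at most $|s-s'|+\arccos(u\cdot u')/\pi\le2\delta$. So Fact 1 controls the indicator part of $X$. For the remaining part, $I$ is uniformly continuous, $\mathbb E|\sum\epsilon_i|\le\sqrt n$, and $\mathbb E\|\sum\epsilon_ix_i\|\le\sqrt{nd}$.

(b) Fix $\delta<1/(4k)$ and a $\delta$-net of the sphere with at most $(3/\delta)^d$ points. For a process $Y$, let $m_k(Y)$ be the maximum of $k^{-1}\sum_jY(u_j)$ over admissible tuples in the net. Put
$$\chi(z)=\frac{(z-Q(s))^2}{1+(z-Q(s))^2}.$$

Let $g^{[J]}$ be the Hermite expansion of $g_s$ up to degree $J$. Let $g^L$ be the bounded function obtained by clipping $z$ to $[-L,L]$ in the linear term of $g_s$. Both approximate $g_s$ in $L^2(\phi)$. Define $X^L(u)$ like $X(s,u)$, with $g^L$ in place of $g_s$. With $\mathcal W$ an isonormal process on $L^2(N(0,I_d))$, put
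$$G^{[J]}(u)=\frac{\mathcal W(g^{[J]}(u\cdot x))}{\sqrt d},\qquad G^L(u)=\frac{\mathcal W(g^L(u\cdot x))}{\sqrt d}.$$

*The polynomial process.* By Fact 2(i), $\max G^{[J]}$ has a limit $Q_J$. The second derivatives of the truncations of $\xi_s$ increase to $k_s$. The Helly-Fatou argument in the proof of Theorem 2(a) therefore gives $Q_J\uparrow Q(s)$.

Uniformly in $J$ we have $\mathbb E(G^{[J]}(u)-G^{[J]}(v))^2\le\|u-v\|/d$. By Dudley's entropy bound, the expected oscillation of $G^{[J]}$ at distance $\delta$ is at most
$$\omega(\delta)=O\Big(\int_0^{\sqrt\delta}\sqrt{\log(3/r^2)}\,dr\Big),$$
which tends to zero with $\delta$. Moving the vectors of Fact 2(ii) to the net changes their inner products by at most $2\delta<1/(2k)$. Hence
$$\limsup\mathbb E\chi(m_k(G^{[J]}))\le Q(s)-Q_J+\omega(\delta).$$

*Truncation errors.* On the net, the expected maximum of $|G^{[J]}-G^L|$ is at most a constant, depending on $\delta$, times $\|g^{[J]}-g^L\|_2$.

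The variables $\epsilon_i(g_s-g^L)(u\cdot x_i)$ have a centered law that does not depend on $u$ or $d$. It has a finite moment generating function, and its variance $v_L$ tends to zero as $L\to\infty$. Since $d/n\to0$, Chernoff's bound gives
$$P\big(|X(s,u)-X^L(u)|>\zeta\big)\le2e^{-\zeta^2d/(4v_L)}$$
eventually, for each $\zeta>0$. For large $L$ this allows a union bound over the net.

*Gaussian comparison.* We use the Slepian-Stein interpolation, as in Chernozhukov, Chetverikov and Kato (2013). There are $e^{O(d)}$ admissible tuples in the net. The vector of tuple averages of $X^L$ is a sum $\sum_iW_i$ of i.i.d. centered vectors with $\|W_i\|_\infty=O((nd)^{-1/2})$. The tuple averages of $G^L$ form a gaussian vector $V$ with the same covariance.

For $M\ge1$ let
$$\Psi(z)=\chi\Big((Md)^{-1}\log\sum_je^{Mdz_j}\Big).$$
Then $|\Psi(z)-\chi(\max_jz_j)|=O(1/M)$. The third derivative of $\Psi$, as a trilinear form on $\ell^\infty$, has norm $O(M^2d^2)$. Put $Z=\sqrt\lambda\sum_iW_i+\sqrt{1-\lambda}\,V$, and let the $W_i'$ be independent copies of the $W_i$. Gaussian integration by parts gives
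$$\frac{d}{d\lambda}\mathbb E\Psi(Z)=\frac12\sum_i\mathbb E\Big[\lambda^{-1/2}\nabla\Psi(Z)\cdot W_i-\nabla^2\Psi(Z)[W_i',W_i']\Big].$$
Expand the $i$-th summand about $Z-\sqrt\lambda W_i$, which is independent of $W_i$ and $W_i'$. The first-order term vanishes and the second-order terms cancel. The total remainder is
$$O\big(nM^2d^2(nd)^{-3/2}\big)=O\big(M^2\sqrt{d/n}\big)\to0.$$
As $M$ is arbitrary, $\mathbb E\chi(m_k(X^L))-\mathbb E\chi(m_k(G^L))\to0$.

Letting $J,L\to\infty$, we obtain $\limsup\mathbb E\chi(m_k(X))\le\omega(\delta)$. Finally, $m_k(X)\le M_k\le M_1$, and $M_1-m_1(X)$ is controlled by (a). Letting $\delta\to0$ proves (b). ∎

Now define
$$\Lambda(a,h)=\sup_{s,u}\big[X(s,u)+I(s)\,u\cdot h-a(s-\tau)\big].$$
Use part (a) of the Lemma, and part (b) with $k=1$ on a finite grid of values of $s$. For each fixed $a$ this gives
$$\Lambda(a,0)\le\sup_{0<s<1}[Q(s)-a(s-\tau)]+o_P(1).\tag{A.5}$$
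The mean of an admissible tuple has norm at most $\sqrt{2/k}$. Average over such a tuple and let $k$ grow. For each fixed $0<s<1$ and any random $(a,h)$ with $\|h\|=O_P(1)$, this gives
$$\Lambda(a,h)\ge Q(s)-a(s-\tau)-o_P(1).\tag{A.6}$$

*Localization.* For a halfspace $B$ put
$$S_\theta(B)=\sum_i1_B(x_i)\big(\tau-1\{e_i<\alpha+\beta\cdot x_i\}\big).$$
Almost surely $N^0\le p$ for all fits, so (2.1) becomes
$$\Delta(\theta)=\sup_B\big[S_\theta(B)-\tau S_\theta(\mathbb R^d)\big]+O(p).$$
By Fact 1, $S_\theta(B)$ differs from its mean by $O_P(\sqrt{nd})$, uniformly in $\theta$ and $B$. In particular $\Delta(0)=O_P(\sqrt{nd})$.

For $B=\{\alpha+\beta\cdot x<0\}$, the mean of the bracket is at least
$$\tau n\,\mathbb E|F(\alpha+\beta\cdot x)-\tau|\ge c\,n\min(\|\theta\|,1),$$
with $c>0$ independent of $d$. Indeed, $|F(z)-\tau|$ is at least a constant times $\min(|z|,1)$, and $|\alpha+\beta\cdot x|\ge\|\theta\|/2$ with probability bounded away from zero. Hence any random fit with $\Delta(\theta)=O_P(\sqrt{nd})$ satisfies
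$$\|\theta\|=O_P(\sqrt{d/n}).\tag{A.7}$$

*Linearization.* For $\|\theta\|=O(\sqrt{d/n})$, the probability that $e$ lies between $0$ and $\alpha+\beta\cdot x$ tends to zero uniformly. Also
$$\mathbb E\big|F(\alpha+\beta\cdot x)-\tau-f\,(\alpha+\beta\cdot x)\big|=o(\|\theta\|).$$
Under (A.7), Fact 1 therefore gives, uniformly in $s$ and $u$,
$$S_\theta(B(s,u))=S_0(B(s,u))-nf\,\big(\alpha s+I(s)\,u\cdot\beta\big)+o_P(\sqrt{nd}).$$
Reparametrize $\theta$ by
$$a=\frac{nf\alpha/\sigma-\sum\epsilon_i}{\sqrt{nd}},\qquad h=\frac{\sum\epsilon_ix_i-nf\beta/\sigma}{\sqrt{nd}}.$$
Then (A.7) is equivalent to $|a|+\|h\|=O_P(1)$, and it implies
$$\Delta(\theta)=\sigma\sqrt{nd}\,\big(\Lambda(a,h)+o_P(1)\big).\tag{A.8}$$
Taking $s=1$ and using $\sum\epsilon_i=o_P(\sqrt{nd})$, we also find that
$$\frac{N^-(\theta)}n-\tau,\quad C(\theta)-\tau\quad\text{and}\quad f\alpha\quad\text{all equal}\quad\sigma\,(a+o_P(1))\sqrt{d/n}.\tag{A.9}$$

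*Conclusion.* Consider the fit with $h=0$ and $a=Q'(\tau)$. By (A.5), (A.8) and the concavity of $Q$, its deficit is at most $\sigma\sqrt{nd}\,(Q(\tau)+o_P(1))$. The same bound then holds for $\hat\theta$, which therefore satisfies (A.7). By (A.6), its parameter $\hat a$ obeys
$$Q(s)-\hat a(s-\tau)-o_P(1)\le\frac{\Delta(\hat\theta)}{\sigma\sqrt{nd}}\le Q(\tau)+o_P(1)$$
for every fixed $s$. The choice $s=\tau$ proves (3.4). Choosing $s$ on either side of $\tau$ traps $\hat a$ between difference quotients of $Q$, up to $o_P(1)$. So $\hat a\to Q'(\tau)$ in probability, and (A.9) completes the proof. ∎

### Proof of Theorem 4

For a nonzero weight vector $w\ge0$, let $\mathcal C(w)$ be the set of points $c\in\mathbb R^{p-1}$ such that every closed halfspace containing $c$ carries at least a fraction $1/p$ of the weight. It is nonempty by the centerpoint theorem (Rado 1946). By separation,
$$\mathcal C(w)=\bigcap\Big\{\operatorname{conv}\{x_i;\ i\in S\};\ \sum_{i\in S}w_i>\Big(1-\frac1p\Big)\sum_iw_i\Big\}.$$
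Thus $\mathcal C(w)$ is compact and convex, and lies in the convex hull of the points with positive weight. The map $w\mapsto\mathcal C(w)$ has a closed graph and takes only finitely many values. So there is a $\gamma>0$ such that any two disjoint values are at distance at least $\gamma$.

Let $Y=\max_i|y_i|$, choose $R>2Y/\gamma$, and put $W=\{w\in[0,1]^n;\ \sum w_i=\tau n\}$. Consider the quadruples $(w,c^-,c^+,\beta)$ with $w\in W$, $c^\pm\in\operatorname{conv}\{x_i\}$ and $\|\beta\|\le R$. Kakutani's theorem gives one for which

- $w$ minimizes $\sum_iw_i(y_i-\beta\cdot x_i)$ over $W$;
- $c^-\in\mathcal C(w)$ and $c^+\in\mathcal C(1-w)$;
- $\beta$ maximizes $\beta\cdot(c^+-c^-)$ over the ball of radius $R$.

By the first property there is an intercept $\alpha$ such that $w_i=1$ whenever $r_i<0$, and $w_i=0$ whenever $r_i>0$. Hence $\theta=(\beta,\alpha)$ has level $\tau$.

Points with $w_i>0$ satisfy $\beta\cdot x_i\ge-Y-\alpha$, and points with $w_i<1$ satisfy $\beta\cdot x_i\le Y-\alpha$. These inequalities pass to $c^-$ and $c^+$ respectively, so
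$$R\,\|c^+-c^-\|=\beta\cdot(c^+-c^-)\le2Y.$$
The sets $\mathcal C(w)$ and $\mathcal C(1-w)$ are thus at distance less than $\gamma$, and so have a common point $c$. This point has the stated property.

For (4.2), cut off $B$ by a hyperplane that contains no $x_i$. One of its two closed sides contains $c$. Hence one of the two terms in Definition 1 is at least $\tau(1-\tau)n/p$. The bound on $rdepth$ follows from (4.1). ∎

### Proof of Theorem 5

If an affine function $\ell$ of $x$ satisfies $\ell(x_i)r_i>0$ for all but $M$ observations, then $rdepth\le M$. To see this, take $B=\{i;\ \ell(x_i)>0\}$.

(a) Let $v_1,\dots,v_p$ be the vertices of a simplex in $\mathbb R^{p-1}$ with $\sum v_j=0$. On the $j$-th ray place the observations $(lv_j,-l)$ for $l=1,\dots,n_j$, where $n_j\ge\lfloor n/p\rfloor$ and $\sum n_j=n$. We show that every sufficiently small perturbation of this data set has the stated property.

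Suppose not. Take a sequence of perturbations tending to zero, with fits of level $\tau$ that violate the bound. Multiply each residual function by a positive constant so that its coefficient vector has norm one. Along a subsequence these functions converge to a nonzero function $r(x,y)=\lambda y-\beta\cdot x-\alpha$ with $\lambda\ge0$.

On the $j$-th ray, $r$ has the form $r_0+s_jl$. Here $\sum s_j=-p\lambda\le0$, and $r_0,s_1,\dots,s_p$ are not all zero. At most $\tau n$ of the unperturbed observations have $r<0$. If $r_0\le0$, then $r<0$ on the whole ray with the smallest $s_j$, which contradicts $\tau n<\lfloor n/p\rfloor$. So $r_0>0$, and $r$ vanishes at no more than one observation on each ray.

Some ray $j$ has at most $\tau n/p$ observations with $r<0$. Put
$$s_k'=\min(s_k,0)\quad(k\ne j),\qquad s_j'=-\sum_{k\ne j}s_k'\ge0.$$
Since $\sum s_k'=0$, there is an affine function $\ell$ with $\ell(lv_k)=r_0+s_k'l$ for all $k$. It is positive on ray $j$ and has the sign of $r$ on the other rays. So $\ell r>0$ at all but $\tau n/p+p$ observations. These strict inequalities also hold far enough along the subsequence, which is a contradiction.

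(b) Take $n$ distinct points on the curve $(z,z^2,\dots,z^{p-1},-z^p)$. The residual of any fit is a polynomial in $z$ of degree $p$ with leading coefficient $-1$, so at most $p$ residuals vanish. The affine functions of $x$ are the polynomials of degree at most $p-1$. They realize every sign pattern with at most $p-1$ changes.

If the residual has fewer than $p$ distinct real roots, it follows that $rdepth\le p$. Otherwise the residual is negative on $\lceil(p+1)/2\rceil$ intervals. For a fit of level $\tau$, one of them contains at most $\tau n/\lceil(p+1)/2\rceil$ observations. Reversing the sign on that interval leaves at most $p-1$ changes, which proves the bound. ∎

### Proof of Theorem 6

We keep the notation of the proof of Theorem 3. Almost surely every fit of level $\tau$ has $|N^--\tau n|\le p$.

Choose $\beta$ so that $h=0$, and then $\alpha$ so that the fit has level $\tau$. Since $N^-$ is monotone in $\alpha$, applying (A.9) at $a=\pm\varepsilon$ shows that this fit has $a=o_P(1)$. The function $\Lambda$ is 1-Lipschitz in $a$, and $\sup Q=Q(\frac12)$. By (A.5) and (A.8), the deficit of this fit is at most $\sigma\sqrt{nd}\,(Q(\frac12)+o_P(1))$.

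The same bound holds for $\tilde\theta$, which therefore satisfies (A.7). As $\tilde\theta$ has level $\tau$, (A.9) gives $a=o_P(1)$ and $C(\tilde\theta)=\tau+o_P(\sqrt{p/n})$. Now (A.6) with $s=\frac12$ gives the matching lower bound on $\Delta(\tilde\theta)$. Comparison with (3.4) finishes the proof. ∎
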